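# A SHORT CONVERGENCE PROOF OF AN LQP METHOD FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bnouhachem and Qin for their logarithmic-quadratic proximal method. The proof compares two search directions componentwise, using the inequality $\log s\le s-1$. For a solvable complementarity problem with a continuous pseudomonotone mapping, it yields their main estimate with the constant $1$ in place of a constant larger than $5$. It also shows that the iterates converge to a solution if the relaxation factor lies in $(0,2)$ and the proximal parameters have a finite positive cluster point. Both conditions are implicit in the original proof, and examples show that neither can be omitted. Lipschitz continuity is not used.

**Keywords.** Nonlinear complementarity problems; Logarithmic-quadratic proximal methods; Pseudomonotone operators; Fejér monotonicity.

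## 1. INTRODUCTION

Given a mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

Throughout the paper, $F$ is continuous and pseudomonotone on $\mathbb R^n_+$, and the set $\Omega^*$ of solutions of (1.1) is not empty.

The proximal point algorithm of Martinet [11] and Rockafellar [13] reduces (1.1) to a sequence of regularized complementarity problems. Auslender, Teboulle and Ben-Tiba [1, 2] added a logarithmic term to the regularization. This keeps the iterates positive and turns each subproblem into a system of equations. In the version of their logarithmic-quadratic proximal (LQP) method considered here, the system is

$$\beta_kF(x)+x-x^k+\mu X_k\log\frac{x}{x^k}=0, \tag{1.2}$$

where $X_k=\operatorname{diag}(x^k_1,\dots,x^k_n)$, and quotients and logarithms are taken componentwise.

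Prediction-correction methods solve (1.2) only roughly and then make an explicit correction; see [4, 5, 10, 15]. Their step sizes are modelled on those of the projection and contraction methods of He [9] and Sun [14]. Bnouhachem and Qin [6] proposed such a method with a weak accuracy criterion and a relaxation factor $\gamma+\delta_k$, where $\{\delta_k\}$ is summable. Their main result, [6, Theorem 3.2], consists of a recursive estimate for $\|x^k-x^*\|^2$ and the conclusion $\operatorname{dist}(x^k,\Omega^*)\to0$.

The proof in [6], the only earlier one known to us, has two stages. First, a three-point inequality for (1.2), taken from [4], is combined with a projection estimate, taken from [5], and a square is completed. This follows the usual analysis of projection and contraction methods; see [7] and [8, Lemma 3.3]. Second, convergence is deduced from two Lipschitz estimates, the Robbins-Siegmund theorem [12] and a compactness argument for the projection residual.

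In this paper, we replace the first stage by an order argument. The direction used in the correction dominates, in each component, the direction that defines the step size. The contraction inequality then follows by expanding one square. Neither the three-point inequality nor the variational characterization of the projection is needed. The same computation at a second step size gives the recursive estimate, and the componentwise inequalities also identify the limit. Thus the Lipschitz estimates, the Robbins-Siegmund theorem and the residual are not needed either.

For convergence we assume that $0<\gamma<2$ and that $\{\beta_k\}$ has a cluster point in $(0,\infty)$. This is no more than the proof in [6] requires; see Remark 3.2. Two of our ingredients are well known. The two-sided bound on the logarithm in Lemma 2.1 also underlies the three-point inequality [2, 4], and the closing Fejér argument is standard [3, Chapter 5]. We have not seen the order argument in the LQP literature.

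## 2. PRELIMINARIES

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Inequalities between vectors are componentwise.

**Definition 2.1.** The projection $P[v]$ of $v\in\mathbb R^n$ onto $\mathbb R^n_+$ is the vector with components $\max\{v_j,0\}$.

**Definition 2.2.** The mapping $F$ is pseudomonotone on $\mathbb R^n_+$ if, for all $y,z\ge0$, the inequality $\langle y-z,F(z)\rangle\ge0$ implies $\langle y-z,F(y)\rangle\ge0$.

If $x^*\in\Omega^*$ and $y\ge0$, then $\langle y-x^*,F(x^*)\rangle=\langle y,F(x^*)\rangle\ge0$. Hence

$$\langle x^*,F(y)\rangle\le\langle y,F(y)\rangle. \tag{2.1}$$

**Lemma 2.1.** *Let $x,y\in\mathbb R^n$ be positive and let $\mu>0$. Put $u=x-y$ and $q_j=u_j+\mu x_j\log(x_j/y_j)$. Then each $u_j$ lies between $0$ and $q_j$, and*

$$q\ge(1+\mu)u,\qquad \langle y,q\rangle\le\langle y+\mu x,u\rangle. \tag{2.2}$$

*Proof.* The first assertion holds because $u_j$ and $\log(x_j/y_j)$ have the same sign. Taking $s=y_j/x_j$ and then $s=x_j/y_j$ in $\log s\le s-1$, we get

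$$x_j\log\frac{x_j}{y_j}\ \ge\ u_j\ \ge\ y_j\log\frac{x_j}{y_j}.$$

Thus $q_j\ge(1+\mu)u_j$ and $y_jq_j\le(y_j+\mu x_j)u_j$, which gives (2.2). $\square$

## 3. THE ITERATIVE METHOD AND CONVERGENCE RESULTS

We first recall the method of [6]. Fix $x^0>0$, constants $\mu,\eta,\tau\in(0,1)$ and $\gamma\ge0$, and positive numbers $\delta_k$ with $\sum_k\delta_k<\infty$. Put $\theta_k=\gamma+\delta_k$.

**Prediction step:** Take $\beta_k>0$ and $\tilde x^k>0$ such that, with $u^k=x^k-\tilde x^k$,

$$\xi^k:=\beta_kF(\tilde x^k)-u^k+\mu X_k\log\frac{\tilde x^k}{x^k}=\beta_k\big(F(\tilde x^k)-F(x^k)\big) \tag{3.1}$$

and

$$|\langle u^k,\xi^k\rangle|\le\eta\|u^k\|^2. \tag{3.2}$$

**Correction step:** Set

$$x^{k+1}=\tau x^k+(1-\tau)P\Big[x^k-\frac{\alpha_k}{1+\mu}F(\tilde x^k)\Big], \tag{3.3}$$

where

$$\alpha_k=\beta_k\theta_k\frac{\varphi_k}{\|d^k\|^2},\qquad \varphi_k=\frac{\langle u^k,u^k+\xi^k\rangle}{1+\mu},\qquad d^k=u^k+\frac{\xi^k}{1+\mu}. \tag{3.4}$$

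**Remark 3.1.** Equation (3.1) says that the vector $q$ of Lemma 2.1, formed with $x=x^k$ and $y=\tilde x^k$, is

$$q^k=\beta_kF(\tilde x^k)-\xi^k=\beta_kF(x^k). \tag{3.5}$$

If $u^k=0$, then $F(x^k)=0$, and the method stops at a solution. We therefore consider infinite sequences with $u^k\ne0$. By (3.2),

$$\langle u^k,d^k\rangle\ge\varphi_k\ge\frac{1-\eta}{1+\mu}\|u^k\|^2>0. \tag{3.6}$$

So $d^k\ne0$, the correction is well defined, and $x^{k+1}\ge\tau x^k>0$. We write $D_k=\varphi_k/\|d^k\|$.

The first inequality below is the contraction property of [6, Theorem 3.1], here without Lipschitz continuity.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by (3.1)-(3.4), and let $x^*\in\Omega^*$. Then*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\tau)\theta_k(2-\theta_k)D_k^2 \tag{3.7}$$

*and*

$$D_k\le\|x^k-x^*\|. \tag{3.8}$$

*Proof.* We drop the index $k$ and put $y=\tilde x^k=x-u$ and $g=\beta F(y)/(1+\mu)$. By (3.5), $g=(q+\xi)/(1+\mu)$. Hence (2.1) and (2.2) give

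$$g\ge d,\qquad \langle x^*,g\rangle\le\langle y,g\rangle\le\frac{\langle y+\mu x,u\rangle+\langle y,\xi\rangle}{1+\mu}=\langle x,d\rangle-\varphi. \tag{3.9}$$

Let $t\ge0$ and $p=P[x-tg]$. Since $x-tg\le x-td$, we have $0\le p_j\le|x_j-td_j|$, and so $\|p\|\le\|x-td\|$. Since $p\ge x-tg$ and $x^*\ge0$, we have $\langle p,x^*\rangle\ge\langle x-tg,x^*\rangle$. Therefore

$$\begin{aligned}
\|p-x^*\|^2&\le\|x-td\|^2-2\langle x-tg,x^*\rangle+\|x^*\|^2\\
&=\|x-x^*\|^2-2t\big(\langle x,d\rangle-\langle x^*,g\rangle\big)+t^2\|d\|^2\\
&\le\|x-x^*\|^2-2t\varphi+t^2\|d\|^2.
\end{aligned}$$

For $t=\varphi/\|d\|^2$, the last line equals $\|x-x^*\|^2-D^2$. It is nonnegative, which proves (3.8). For $t=\theta\varphi/\|d\|^2$, it equals $\|x-x^*\|^2-\theta(2-\theta)D^2$, and $x^{k+1}=\tau x+(1-\tau)p$. So (3.7) follows from the convexity of $\|\cdot\|^2$. $\square$

We can now prove the main theorem.

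**Theorem 3.2.** *Let $F$ be continuous and pseudomonotone on $\mathbb R^n_+$, let $\Omega^*\neq\emptyset$, and let $\{x^k\}$ be generated by (3.1)-(3.4).*

(i) *For every $x^*\in\Omega^*$ and every $c\ge1$,*

$$\|x^{k+1}-x^*\|^2\le\big(1+(1-\tau)c\,\delta_k(\gamma+\delta_k)\big)\|x^k-x^*\|^2-(1-\tau)(2-\gamma)(\gamma+\delta_k)\frac{\varphi_k^2}{\|d^k\|^2}. \tag{3.10}$$

(ii) *If $0<\gamma<2$ and $\{\beta_k\}$ has a cluster point in $(0,\infty)$, then $\{x^k\}$ converges to a point of $\Omega^*$. In particular, $\operatorname{dist}(x^k,\Omega^*)\to0$.*

*Proof.* (i) In (3.7), write $2-\theta_k=(2-\gamma)-\delta_k$, and bound the resulting term $(1-\tau)\delta_k\theta_kD_k^2$ by (3.8).

(ii) We have $\theta_k(2-\theta_k)\to\gamma(2-\gamma)>0$. By (3.7), the sequence $\{\|x^k-x^*\|\}$ is eventually nonincreasing for each $x^*\in\Omega^*$. Thus $\{x^k\}$ is bounded and, by (3.7) again, $D_k\to0$.

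Choose a subsequence along which $\beta_k\to\bar\beta\in(0,\infty)$ and $x^k\to\bar x\ge0$. Lemma 2.1 and (3.5) give $\|u^k\|\le\beta_k\|F(x^k)\|$. Since $F$ is continuous, $u^k$, $\tilde x^k$, $\xi^k$ and $d^k$ are bounded along this subsequence. Hence $\varphi_k=D_k\|d^k\|\to0$ along it, and so $u^k\to0$ by (3.6). Passing to the limit in (2.2), with $q=\beta_kF(x^k)$, we obtain

$$F(\bar x)\ge0,\qquad\langle\bar x,F(\bar x)\rangle\le0.$$

As $\bar x\ge0$, this means that $\bar x\in\Omega^*$. So $\{\|x^k-\bar x\|\}$ is eventually nonincreasing and has a subsequence tending to $0$. Therefore $x^k\to\bar x$. $\square$

The proof is now complete. The rest of the paper concerns only the form of the statement.

**Remark 3.2.** Theorem 3.2 contains [6, Theorem 3.2]. There, (3.10) is stated with

$$c=6-\rho+\frac{4(1-\rho)\beta_k^2L^2}{(1+\mu)^2}>5,$$

where $\rho\in(0,1)$ and $L$ is a Lipschitz constant of $F$. The statement in [6] does not list conditions on $\gamma$ and $\beta_k$. However, its proof needs the coefficient

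$$\frac{(\gamma+\delta_k)(2-\gamma)(1-\tau)(1-\eta)^2}{2(1+\mu)^2(1+\beta_k^2L^2)}$$

in [6, (3.21)] to stay above a positive constant. This requires $0<\gamma<2$ and $\sup_k\beta_k<\infty$. Its last step needs $\inf_k\beta_k>0$, which is assumed for the LQP method in [6, Section 1]. These conditions imply those of (ii). The experiments in [6] use $\gamma+\delta_k=3.35$, a choice covered by neither convergence proof.

**Remark 3.3.** For computation, [6, Remark 3.1] suggests replacing the solution of (3.1) by

$$\tilde x^k=\rho x^k+(1-\rho)P\Big[x^k-\frac{\beta_k}{1+\mu}F(x^k)\Big],\qquad 0<\rho<1. \tag{3.11}$$

The two expressions for $\xi^k$ in (3.1) then differ in general. If $\xi^k$ denotes the first of them and satisfies (3.2), both theorems remain true.

Indeed, Theorems 3.1 and 3.2(i) use only that expression. In (ii), $\tilde x^k$ is bounded along the subsequence by (3.11). Since $\tilde x^k\ge\rho x^k$, we have

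$$u^k\le X_k\log(x^k/\tilde x^k)\le\log(1/\rho)\,x^k.$$

So $d^k$ is bounded and $u^k\to0$ along the subsequence, as before. The limit of (3.11) reads $\min\{\bar x,\bar\beta F(\bar x)/(1+\mu)\}=0$, which again gives $\bar x\in\Omega^*$.

If (3.11) is combined with the second expression instead, (3.10) can fail; see Example 4.3.

## 4. EXAMPLES

The following examples show that the conditions made explicit above cannot be omitted. In each of them $F$ is affine and monotone, hence Lipschitz continuous and pseudomonotone. We take $\delta_k\le1$ throughout.

**Example 4.1.** *Convergence can fail if $\beta_k\to0$ or $\beta_k\to\infty$.* Let $F(x)=(2+x_2,\,2-x_1)^T$, so that $\Omega^*=\{0\}$. Take $\gamma=1$ and $x^0=(1,1)^T$. Here $\langle u^k,\xi^k\rangle=0$ and $\|\xi^k\|=\beta_k\|u^k\|$. Thus (3.2) holds for every $\beta_k$, and

$$\frac{\alpha_k}{1+\mu}=\frac{\theta_k\beta_k}{(1+\mu)^2+\beta_k^2}\le2\min\{\beta_k,\beta_k^{-1}\}.$$

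If $0<x^k\le x^0$, then $F(x^k)>0$, and Lemma 2.1 gives $0<\tilde x^k\le x^k$. Hence $0<F_j(\tilde x^k)\le3$ and

$$x_j^k-6\min\{\beta_k,\beta_k^{-1}\}\le x_j^{k+1}\le x_j^k.$$

For $\beta_k=2^{-k-5}$, and also for $\beta_k=2^{k+5}$, induction gives $x^k_j\ge5/8$ for all $k$.

**Example 4.2.** *For each $\gamma>2$, convergence fails for some choice of the other parameters.* Let $n=1$ and $F(x)=x-1$, so that $\Omega^*=\{1\}$. Take $\beta_k=\eta=\beta\in(2/\gamma,1)$. Then $\xi^k=-\beta u^k$, and (3.2) holds. By Lemma 2.1, $\tilde x^k-1=\lambda_k(x^k-1)$ with $1-\beta\le\lambda_k\le1$. So (3.3) becomes

$$x^{k+1}=\max\{\tau x^k,\ x^k-m_k(x^k-1)\},\qquad m_k=\frac{(1-\tau)\lambda_k\theta_k\beta(1-\beta)}{(1+\mu-\beta)^2}.$$

Put $M=(\gamma+1)/(1-\beta)$. Since $\gamma\beta>2$, we can take $\mu$ and $\tau$ so small that $2\le m_k\le M$ for all $k$ and $\tau M\le1/2$. Starting from $x^0=1/2$, the iterates then alternate between $(0,1/2]$ and $[3/2,M]$.

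**Example 4.3.** *Estimate (3.10) can fail for the predictor (3.11) with $\xi^k=\beta_k(F(\tilde x^k)-F(x^k))$.* We adapt the classical rotation example. Let $J(a,b)^T=(b,-a)^T$, $x^*=(1,1)^T$ and $F(x)=J(x-x^*)$. Take $\mu=\tau=1/2$, $\beta_0=3/2$, $\rho=19/20$ and $\gamma=1$. Let $x^0=x^*+e$, where $e\neq0$ is so small that both projections act as the identity. Then

$$u^0=\tfrac1{20}Je,\qquad \xi^0=-\tfrac32Ju^0,\qquad \frac{\varphi_0}{\|d^0\|^2}=\frac13,\qquad F(\tilde x^0)=Je+\tfrac1{20}e,$$

and (3.2) holds. With $s=\theta_0/6\ge1/6$, we find

$$\|x^1-x^*\|^2=\Big(\big(1-\tfrac s{20}\big)^2+s^2\Big)\|e\|^2\ge\big(1+\tfrac1{90}\big)\|e\|^2.$$

This contradicts (3.10) whenever $c\,\delta_0<1/90$.

## 5. THE CONCLUSION

The convergence theorem of Bnouhachem and Qin follows from the two inequalities (2.2), which are an approximate form of the complementarity conditions. Together with the order structure of $\mathbb R^n_+$, they give the main estimate with $c=1$ for every solvable NCP with a continuous pseudomonotone mapping. When $0<\gamma<2$ and $\{\beta_k\}$ has a finite positive cluster point, they become (1.1) in the limit, and the whole sequence converges to a solution.
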